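\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CL}{\mathcal{L}}

\title{Short Proofs of Privacy and Near-Optimality\\ for Multi-Party Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the algorithm of Karaca, Ayd{\i}n, Y{\i}ld{\i}r{\i}m and Birbil, in which several parties divide common capacities by exchanging noisy requests. Their main result is that the algorithm is locally differentially private and has a bounded optimality gap. We prove both parts from first principles, with the original constants, by expanding one square for each. For privacy, a two-case comparison of three densities replaces concentrated differential privacy and the three theorems about it that were used before. For the gap, one computation covers the updates with and without momentum. The main simplification is in the privacy part. The gap computation is a condensed form of the classical subgradient argument, and without momentum we do not claim that it is simpler than the best textbook version.
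\end{abstract}

\section{Introduction}

Carriers that pool vehicles and manufacturers that use a common plant must decide how much of each capacity goes to whom. The best division depends on profits and operating constraints, which competitors prefer to keep to themselves. Prices offer a way around this difficulty. Each party states what it would use at the current prices, and the price of an over-requested resource goes up. A long sequence of requests, however, can reveal the data behind them.

\citet{karaca21} therefore let every party add Gaussian noise to its requests. They show that the resulting algorithm is locally differentially private, and they bound the gap that remains in the dual objective. Their privacy proof passes through R\'enyi divergence and three results of \citet{bun16}. Their bounds with and without momentum come from two separate recursions for conditional expectations. This leads to our question: How much of this apparatus do the guarantees need?

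\subsection{Contributions}

We prove all four guarantees of \citet{karaca21}: privacy with and without clipping, and the error bound with and without momentum. The noise variances, constants and step-size ranges are unchanged. No result from the literature is used in the proofs.

For privacy, let $p$ and $q$ be the densities of all published messages under two datasets. We write down a third density $r$ such that
\[
p\le e^{\epsilon}q+\delta r
\]
at every point, and we integrate. There is no divergence, composition theorem, moment estimate or conversion between notions of privacy. Dependence between iterations, including adaptive clipping, needs no separate treatment.

For the error bounds, we expand a single squared norm containing the sum of all noisy excess capacities. Its diagonal terms give the constants in the bounds, and its cross terms give the gaps. This replaces both recursions and the shifted, rescaled iterates used for momentum. The step-size restriction appears as the sign of one remainder.

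The complete guarantee thus has a simpler proof than any we know. For the error bounds taken alone, we fall short of a new argument. Our computation is shorter than that of \citet{karaca21}, but it is algebraically equivalent to the telescoping proofs reviewed next.

\subsection{Review of Related Literature}

Private coordination through prices has been studied under several trust models. \citet{hsu16} use noisy dual decomposition to obtain joint differential privacy with a trusted aggregator. \citet{han17} perturb the coordination signals of a distributed constrained problem, and \citet{yang26} study online allocation under joint and local privacy. The work of \citet{karaca21} has since appeared as \citet{karaca26}; our statements and comparisons refer to the revised arXiv text.

The analysis of subgradient methods through the squared distance to a minimizer is classical \citep{shor85}. Stochastic versions are given by \citet{nemirovski09}, \citet[Chapter~14]{shalev14} and \citet{garrigos23}. For momentum, \citet{ghadimi15} observe that a combination of two consecutive iterates moves by plain gradient steps. Our identity \eqref{eq:summed} is their observation in summed form. \citet[Theorem~1]{yang16} use it for nonsmooth stochastic problems, and our inequality \eqref{eq:master} is a rearrangement of their heavy-ball bound. Writing a convergence proof as a sum of valid inequalities and a square is standard in performance estimation \citep{drori20}.

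Privacy of adaptive computations is usually proved by bounding the tail of a log-likelihood ratio \citep{dwork10,abadi16,bun16}; see \citet{steinke22} for an exposition and \citet{dong22} for exact accounting of Gaussian noise. Our proof is a pointwise form of the exponential change of measure behind Chernoff's bound. Its closest antecedents are Lemmas~2.4 and~3.5 of \citet{bun16}, the first of which already contains a Gaussian with an extrapolated mean. We apply this extrapolation to the whole run at once, which removes the intermediate results. \citet{liu26} also use pointwise domination up to a Gaussian remainder, for a single release with mixture noise.

\section{Methodology}

We recall the model and the algorithm of \citet{karaca21} and state the guarantees. There are $K\ge2$ parties and $m$ shared resources, with a nonzero capacity vector $c\in[0,\infty)^m$. Party $k$ holds the dataset $\CD_k=\{A_k,B_k,b_k,u_k\}$. It chooses a plan $x_k$ and an allocation $s_k$ from
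\[
P_k=\{(x_k,s_k): A_kx_k\le s_k,\ B_kx_k\le b_k,\ 0\le s_k\le c\}.
\]
The parties wish to maximize $\sum_k u_k\tr x_k$ subject to $\sum_k s_k=c$. All norms below are Euclidean.

\subsection{Decomposition with Prices}

Attaching prices $\lambda\in\mathbb{R}^m$ to the linking constraint gives
\[
\CL(x,s,\lambda)=\sum_{k=1}^K u_k\tr x_k+\Big(c-\sum_{k=1}^K s_k\Big)\tr\lambda,
\qquad
f(\lambda)=\max_{(x_k,s_k)\in P_k,\ k=1,\dots,K}\CL(x,s,\lambda).
\]
The maximization separates over the parties: the sub-problem of party $k$ is to maximize $u_k\tr x_k-s_k\tr\lambda$ over $P_k$. For the algorithm to be well defined, the sub-problems must have optimal solutions, and we let each party select one by a fixed measurable rule. We write $\lambda^*$ for a minimizer of $f$ and $(x^*,s^*)$ for a corresponding maximizer of $\CL$.

\subsection{Locally Private Resource Allocation}

Fix $\epsilon>0$, $\delta\in(0,1)$ and a number of iterations $T\ge1$, and put
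\[
\rho=\Big(\sqrt{\log(1/\delta)+\epsilon}-\sqrt{\log(1/\delta)}\Big)^2 .
\]
The step-sizes $\nu^{(t)}$, the momentum parameter $\gamma\ge0$ and the starting point $\lambda^{(-1)}=\lambda^{(0)}$ are fixed and public. At iteration $t=0,\dots,T-1$, party $k$ computes a solution $(x_k^{(t)},s_k^{(t)})$ of its sub-problem at $\lambda^{(t)}$ and publishes
\begin{equation}\label{eq:noise}
\tilde s_{k,j}^{(t)}=s_{k,j}^{(t)}+\omega_{k,j}^{(t)},\qquad
\omega_{k,j}^{(t)}\sim\mathcal N\Big(0,\frac{Tm\,c_j^2}{2\rho}\Big),\qquad j=1,\dots,m,
\end{equation}
where all noise variables are independent. The prices then become
\begin{equation}\label{eq:update}
\lambda^{(t+1)}=\lambda^{(t)}-\nu^{(t)}\Big(c-\sum_{k=1}^K\tilde s_k^{(t)}\Big)+\gamma\big(\lambda^{(t)}-\lambda^{(t-1)}\big).
\end{equation}
Finally, each party solves its sub-problem at $\lambda^{(T)}$ and keeps the solution. There are thus $T$ rounds of messages, as counted in the original privacy proof. (The original pseudocode lists one more publication, which has no effect on the output.)

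\begin{definition}[Local differential privacy]\label{def:ldp}
Let $Y$ be the list of published messages. The algorithm is $(\epsilon,\delta)$-LDP if, for every party $k$, every two datasets $\CD,\CD'$ of that party and every Borel set $S$,
\[
\mathbb P_{\CD}[Y\in S]\le e^{\epsilon}\,\mathbb P_{\CD'}[Y\in S]+\delta .
\]
We require this both when the other parties follow the algorithm on fixed datasets and when their messages are frozen at arbitrary values. In the latter case, $Y$ lists only the messages of party $k$.
\end{definition}

\begin{proposition}\label{prop:ldp}
The algorithm \eqref{eq:noise}--\eqref{eq:update} is $(\epsilon,\delta)$-LDP.
\end{proposition}

The proof, in Appendix~\ref{app:ldp}, considers a fictitious party whose requests lie on the line through the requests under $\CD$ and $\CD'$, on the far side of $\CD$. Any outcome that is much less likely under $\CD'$ than under $\CD$ is much more likely under the fictitious party.

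\subsection{Error Bounds}

The bounds depend on the distance from the starting prices to the optimal ones.

\begin{assumption}\label{as:M}
There is a constant $M>0$ with $\|\lambda^{(0)}-\lambda^*\|\le M$.
\end{assumption}

The gap at iteration $t$ is
\[
G^{(t)}=\CL(x^{(t)},s^{(t)},\lambda^{(t)})-\CL(x^*,s^*,\lambda^*)=f(\lambda^{(t)})-f(\lambda^*)\ge0,
\]
and we let
\[
B=\|c\|\Big(\frac{TmK}{2\rho}+(K-1)^2\Big)^{1/2}.
\]
Parts (i) and (ii) of the next theorem are the two error bounds of \citet{karaca21}. We prove them together in Appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{as:M} hold and let $\nu^{(t)}=\nu>0$ for all $t$.
\begin{enumerate}
\item[(i)] If $\gamma=0$ and $\nu=M/(B\sqrt T)$, then
\[
\min_{0\le t\le T}\E[G^{(t)}]\le \frac{MB}{\sqrt T}.
\]
\item[(ii)] If $0\le\gamma<1$ and
$\nu\le\bar\nu:=\dfrac{\sqrt{(G^{(0)})^2+(1-\gamma)B^2TM^2}-G^{(0)}}{B^2T}$, then
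\[
\min_{0\le t\le T}\E[G^{(t)}]\le\frac{M^2}{2T\nu}+\frac{\nu B^2}{2}.
\]
\end{enumerate}
Both bounds hold even for the average of $\E[G^{(0)}],\dots,\E[G^{(T-1)}]$.
\end{theorem}

Nothing is lost by requiring $\nu>0$ and $\gamma<1$. At $\nu=0$ the bound in (ii) is infinite, and for $\gamma\ge1$ no positive step-size is admissible.

\paragraph{Remark.}
Under strong privacy, the bound on the minimum in (i) has a one-line proof. If $\rho\le mK/(2(K-1)^2)$, then \eqref{eq:facts} below and the Cauchy--Schwarz inequality give
\[
G^{(0)}\le (K-1)\|c\|M\le M\|c\|\sqrt{mK/(2\rho)}\le MB/\sqrt T ,
\]
so the starting point already meets the bound. This applies to the values $m=5$, $K\in\{5,10\}$, $\delta=0.001$ and $\epsilon\le2$ used in the experiments of \citet{karaca21}. There $\rho<0.13$, while the threshold exceeds $0.3$.

\subsection{Privacy with Adaptive Clipping}

To reduce the noise, \citet{karaca21} replace \eqref{eq:noise} by
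\begin{equation}\label{eq:clip}
\tilde s_{k,j}^{(t)}=\min\{\bar s_{k,j}^{(t)},s_{k,j}^{(t)}\}+\bar s_{k,j}^{(t)}\sqrt{\frac{Tm}{2\rho}}\;\xi_{k,j}^{(t)},
\end{equation}
with independent standard normal variables $\xi_{k,j}^{(t)}$. Given $\alpha\ge1$ and $\tau>0$, their caps $\bar s_{k,j}^{(t)}$ divide $\alpha c_j$ among the parties. The division is equal at $t=0$ and proportional to $\max\{\min\{c_j,\tilde s_{k,j}^{(t-1)}\},\tau\}$ afterwards. The particular rule plays no role in the proof.

\begin{corollary}\label{cor:clip}
If the caps are nonnegative measurable functions of the messages from earlier iterations, then the algorithm given by \eqref{eq:clip} and \eqref{eq:update} is $(\epsilon,\delta)$-LDP.
\end{corollary}

\section{Conclusion}

We have derived the privacy and error guarantees for multi-party resource sharing from two expansions of a square. The first takes place in the exponent of a Gaussian density and makes the theory of concentrated privacy unnecessary here. The second condenses the classical subgradient analysis and treats both update rules at once.

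As in the original work, the error bounds concern the dual objective and do not ensure that the final allocations are feasible. They also do not cover clipping, which biases the published requests and hence changes the cross terms of the square. Controlling this bias is a natural question for further study.

\appendix

\section{Omitted Proofs}

\subsection{Privacy Proofs}\label{app:ldp}

\noindent\textbf{Proposition~\ref{prop:ldp}.} \textit{The algorithm \eqref{eq:noise}--\eqref{eq:update} is $(\epsilon,\delta)$-LDP.}

\begin{proof}
With $\theta=\sqrt{\log(1/\delta)/\rho}$, the definition of $\rho$ reads
\[
\epsilon=\rho+2\theta\rho,\qquad \delta=e^{-\theta^2\rho}.
\]
Fix a party and its two datasets $\CD,\CD'$. Let $y_i$ run over its at most $Tm$ scalar messages, and let $\sigma_i^2$ be their noise variances. We omit messages with $c_j=0$, which are identically zero. Given the messages of earlier iterations, let $a_i$ and $a_i+d_i$ be the noiseless values of $y_i$ under $\CD$ and $\CD'$. Both lie in $[0,c_j]$ for the relevant resource $j$, so
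\begin{equation}\label{eq:sens}
\frac{d_i^2}{2\sigma_i^2}\le\frac{\rho}{Tm}.
\end{equation}

For $h\in\mathbb R$, let $p_h$ be the probability density of $Y$ when the party adds its noise to $a_i+hd_i$. Thus $p_0$ belongs to $\CD$ and $p_1$ to $\CD'$. The density $p_h$ is the product of the conditional Gaussian densities of the messages, and the factors of the other parties do not involve $h$. Expanding $(y_i-a_i-hd_i)^2$ gives
\[
p_h=p_0\,e^{hX-h^2V},\qquad\text{where}\quad
X=\sum_i\frac{d_i(y_i-a_i)}{\sigma_i^2},\qquad
V=\sum_i\frac{d_i^2}{2\sigma_i^2}\le\rho .
\]
Where $X\ge-2\theta\rho$, we have $p_1\ge p_0e^{-2\theta\rho-\rho}=e^{-\epsilon}p_0$. Elsewhere, $p_{-\theta}\ge p_0e^{2\theta^2\rho-\theta^2\rho}=p_0/\delta$. Hence
\[
p_0\le e^{\epsilon}p_1+\delta\,p_{-\theta}
\]
everywhere. Integrating over $S$ proves the claim, since $\int_S p_{-\theta}\le1$.
\end{proof}

\noindent\textbf{Corollary~\ref{cor:clip}.} \textit{The algorithm with adaptive clipping is $(\epsilon,\delta)$-LDP.}

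\begin{proof}
Suppose first that the caps are positive. The clipped values under both datasets lie in $[0,\bar s_{k,j}^{(t)}]$, so \eqref{eq:sens} holds. Each $\sigma_i$ is now a function of the earlier messages, but it is the same function for every $h$. The preceding proof therefore applies unchanged. A message with cap zero equals zero. We may record in its place an independent standard normal variable that the algorithm ignores, so that $a_i=d_i=0$ and $\sigma_i=1$. The proof applies to this record, and $Y$ is a fixed measurable function of it.
\end{proof}

\subsection{Optimality Gap Proof}\label{app:gap}

\noindent\textbf{Theorem~\ref{thm:gap}} (equivalent form)\textbf{.} \textit{In both cases (i) and (ii), the sum $R=\sum_{t=0}^{T-1}\E[G^{(t)}]$ satisfies}
\begin{equation}\label{eq:goal}
2\nu R\le M^2+T\nu^2B^2 .
\end{equation}
Dividing by $2T\nu$ gives the bound in (ii) for the average $R/T$. At $\nu=M/(B\sqrt T)$, this bound equals $MB/\sqrt T$.

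\begin{proof}
Let $g^{(t)}=c-\sum_k s_k^{(t)}$ and $\tilde g^{(t)}=c-\sum_k\tilde s_k^{(t)}$. The $j$th component of $g^{(t)}$ lies in $[-(K-1)c_j,c_j]$, and $f(\lambda)\ge\CL(x^{(t)},s^{(t)},\lambda)$ with equality at $\lambda=\lambda^{(t)}$. Therefore
\begin{equation}\label{eq:facts}
\|g^{(t)}\|\le(K-1)\|c\|,\qquad
(\lambda^{(t)}-\lambda)\tr g^{(t)}\ge f(\lambda^{(t)})-f(\lambda)\quad\text{for all }\lambda .
\end{equation}
The noise $\tilde g^{(t)}-g^{(t)}$ has mean zero and total variance $TmK\|c\|^2/(2\rho)$, and it is independent of $(g^{(t)},\lambda^{(t)},\lambda^{(t-1)})$. Hence $\E\|\tilde g^{(t)}\|^2\le B^2$, and all expectations below are finite.

Put $z=(1-\gamma)(\lambda^{(0)}-\lambda^*)$. Adding the first $t$ updates \eqref{eq:update} gives
\begin{equation}\label{eq:summed}
z-\nu\sum_{i<t}\tilde g^{(i)}=(1-\gamma)(\lambda^{(t)}-\lambda^*)+\gamma(\lambda^{(t)}-\lambda^{(t-1)}).
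\end{equation}
By \eqref{eq:facts}, the inner product of this vector with $g^{(t)}$ is at least $G^{(t)}-\gamma G^{(t-1)}$, where $G^{(-1)}=G^{(0)}$. Replacing $g^{(t)}$ by $\tilde g^{(t)}$ does not change the expectation of the inner product. Since the gaps are nonnegative, $\sum_{t=0}^{T-1}\E[G^{(t-1)}]\le G^{(0)}+R$. Consequently,
\begin{align*}
0\le\E\Big\|z-\nu\sum_{t=0}^{T-1}\tilde g^{(t)}\Big\|^2
&=\|z\|^2+\nu^2\sum_{t=0}^{T-1}\E\|\tilde g^{(t)}\|^2
-2\nu\sum_{t=0}^{T-1}\E\Big[\Big(z-\nu\sum_{i<t}\tilde g^{(i)}\Big)\tr\tilde g^{(t)}\Big]\\
&\le(1-\gamma)^2M^2+T\nu^2B^2-2\nu(1-\gamma)R+2\nu\gamma G^{(0)} .
\end{align*}
Regrouping the terms, we get
\begin{equation}\label{eq:master}
(1-\gamma)\big(2\nu R-M^2-T\nu^2B^2\big)\le\gamma\big(TB^2\nu^2+2G^{(0)}\nu-(1-\gamma)M^2\big).
\end{equation}
In case (i), the right-hand side is zero. In case (ii), it is at most zero, because the quadratic in parentheses is convex in $\nu$, negative at $0$ and zero at $\bar\nu$. This proves \eqref{eq:goal}.
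\end{proof}

\end{document}
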